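\documentclass[preprint,12pt,number]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Gvar}[1]{G_{\mathtt{var}}(#1)}
\newcommand{\Glit}[1]{G_{\mathtt{lit}}(#1)}
\newcommand{\prov}{\mathsf{P}}
\newcommand{\req}{\mathsf{R}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof That Linear Planar 3-SAT Is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear Planar 3-SAT concerns formulas with at most three literals per clause, subject to two restrictions. Each clause meets at most one other clause, in at most one literal, and the variable-clause graph stays planar when a given cycle through the variables is added. Desbois, Sankur and Schwarzentruber proved this problem NP-complete by two successive reductions from Monotone Planar 3-SAT. We give a shorter proof, which only needs the hardness of 3-SAT with a planar variable-clause graph. After the standard reduction to three occurrences per variable, each occurrence becomes a variable, and the cycle is the contour of a tree. The resulting formula also establishes their monotone and literal-planar variants. The same drawing argument, applied to a formula of Abrahamsen et al., shows that the reconfiguration problems are PSPACE-complete. We also reprove, without any cycle, the hardness of connected multi-agent pathfinding in subgraphs of the two-dimensional grid.
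\end{abstract}

\end{frontmatter}

\section{Introduction}

A hardness proof for a geometric or planning problem is easier when the formulas it starts from already have the right shape. \emph{Planar 3-SAT}~\cite{lichtenstein} removes crossings and supplies a cycle through the variables. In \emph{Monotone Planar 3-SAT}~\cite{deberg}, every clause is positive or negative, and the cycle separates the two kinds. \emph{Linear 3-SAT}~\cite{arkin} limits sharing instead: a clause meets at most one other clause, in at most one literal. Several planar fragments are known to be hard with three occurrences per variable~\cite{dahlhaus,darmann,pilz}, including the monotone one with its separating cycle~\cite[Lemma~B.1]{brunner}. Such a bound does not imply linearity, since a clause may still meet three others.

Desbois, Sankur and Schwarzentruber~\cite{dss} combined linearity and planarity. Their main result is that \emph{Linear Planar 3-SAT} is NP-complete. They obtain it for monotone planar formulas in which each variable is negated at most once, and also for a \emph{literal-planar} variant. Their proof starts from Monotone Planar 3-SAT, so the separating cycle of~\cite{deberg} is part of its input. A first reduction replaces each variable by two implication chains over four families of fresh variables, and threads a cycle through all their literals. A second reduction doubles the variables to recover monotonicity.

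In this paper, we prove all of these statements with one formula. We start from a 3-CNF formula whose variable-clause graph is planar, with no cycle and no monotonicity, and bring the number of occurrences of each variable down to at most three in the usual way. The new formula has one variable per occurrence and says:
\begin{quote}
\emph{select an occurrence in every clause, and never select two opposite occurrences.}
\end{quote}
This formula is monotone. It is linear because three occurrences contain at most two opposite pairs. Its variables are the edges of a planar bipartite graph, and a closed curve that crosses each of these edges once is the required cycle. Thus the chain gadgets, their layout and the second reduction are not needed, and the hardness of Monotone Planar 3-SAT is a consequence of the proof instead of an ingredient.

The tools are known; our contribution is to observe that together they prove the theorem. Selecting compatible occurrences is the idea of Karp's reduction to Clique~\cite{karp}. The ring of implications that bounds occurrences is that of Tovey~\cite{tovey}; see~\cite{dahlhaus} for the planar case. A curve crossing each edge of a planar bipartite graph once is obtained from an Euler tour of the dual by Bannister and Eppstein~\cite{bannister}. The closest work is that of Abrahamsen et al.~\cite[Section~2.2]{abrahamsen}, who use such a curve as a variable cycle to show that Monotone Planar 3-SAT Reconfiguration is PSPACE-complete. We construct the curve directly, by walking around a tree.

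We then turn to the other results announced in the abstract of~\cite{dss}, on which the main proof does not depend. For reconfiguration, the reduction is that of~\cite{abrahamsen}. We only add that their formula is linear and literal-planar, so that the kite graphs of~\cite[Section~5]{dss} can be avoided. For connected multi-agent pathfinding (CMAPF), we keep two small gadgets from~\cite{dss} and let them move in parallel. This removes the mechanism that forces variables to change one at a time, and with it the need for a cycle.

\paragraph{Outline}
Section~\ref{sec:background} gives the definitions. Sections~\ref{sec:cycle} and~\ref{sec:np} contain the whole proof of the main result, Theorem~\ref{th:main}. Reconfiguration is treated in Section~\ref{sec:reconf}, and CMAPF in Section~\ref{sec:cmapf}.

\section{Background on Satisfaction Problems}
\label{sec:background}

We use the definitions of~\cite{dss}. A 3-CNF formula $\phi$ is a conjunction of clauses, each a set of at most three literals. Its \emph{variable-clause graph} $\Gvar{\phi}$ joins each clause to its variables. Adding a cycle $\pi$ through all the variables gives the graph $\Gvar{\phi,\pi}$. If $\pi$ is instead a cycle through all the literals $x,\neg x$, the graph $\Glit{\phi,\pi}$ consists of this cycle, an edge from each clause to each of its literals, and a \emph{paired edge} between $x$ and $\neg x$ for each variable $x$.

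\begin{definition}
A 3-CNF formula $\phi$ is
\begin{itemize}
\item \emph{linear} if each clause intersects at most one other clause, and in at most one literal;
\item \emph{planar} if some $\Gvar{\phi,\pi}$ is planar;
\item \emph{monotone planar} if each clause has only positive or only negative literals, and some $\Gvar{\phi,\pi}$ has a planar embedding in which $\pi$ separates the positive clauses from the negative ones;
\item \emph{literal-planar} if some $\Glit{\phi,\pi}$ has a planar embedding with the paired edges inside $\pi$ and the clauses outside.
\end{itemize}
\end{definition}

\emph{Linear Planar}, \emph{Monotone Linear Planar} and \emph{Linear Literal-Planar 3-SAT} ask for the satisfiability of a linear formula that is respectively planar, monotone planar and literal-planar. The cycle and the embedding belong to the input, so a reduction must compute them. It suffices to do so combinatorially: in polynomial time, one can embed a planar graph~\cite{hopcroft} and, after subdividing parallel edges, realize a given embedding with integer coordinates~\cite{fpp}.

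The main proof relies on one hardness result.

\begin{theorem}[Lichtenstein~\cite{lichtenstein}]
\label{th:lichtenstein}
Satisfiability is NP-complete for 3-CNF formulas $\phi$ such that $\Gvar{\phi}$ is planar.
\end{theorem}

\section{Cycle Augmentation for Planar Bipartite Graphs}
\label{sec:cycle}

\subsection{A Curve That Crosses Every Edge}

\begin{lemma}
\label{lem:curve}
Let $H$ be a nonempty simple planar bipartite graph with classes $X$ and $Y$ and no isolated vertex. There is a planar drawing of $H$ and a simple closed curve that crosses each edge exactly once, with $X$ inside and $Y$ outside. Both are computable in polynomial time.
\end{lemma}

\begin{proof}
We may assume that $H$ is connected. Otherwise, add to $Y$ a vertex adjacent to one vertex of $X$ in each component, which preserves planarity, and erase it at the end.

Draw $H$ in the plane. For each $y\in Y$ of degree at least two, and each angle between consecutive edges $xy$ and $x'y$ at $y$, draw an arc from $x$ to $x'$ that closely follows these two edges through that angle. Each side of an edge is followed by at most one arc, so the arcs meet one another and $H$ only at their ends. They connect all the neighbors of each $y$. Since $H$ is connected, they form a connected graph on $X$.

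Let $T$ be a spanning tree of this graph. It meets $H$ exactly in $X$. The boundary of a thin neighborhood of $T$ is therefore a simple closed curve that encloses $X$, leaves $Y$ outside, and crosses each edge once, near its end in $X$ (Figure~\ref{fig:curve}, left). One walk around $T$ lists the crossings in order.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[baseline=0pt,
  var/.style={draw,circle,fill=white,inner sep=1.5pt},
  cl/.style={draw,fill=white,inner sep=2pt},
  lab/.style={fill=white,inner sep=1pt,font=\scriptsize,pos=0.6}]
\draw[gray,double=gray!15,double distance=12mm,line cap=round]
  (0,0) .. controls (0,3) and (4,3) .. (4,0);
\draw[dashed] (0,0) .. controls (0,3) and (4,3) .. (4,0);
\node at (2,2.5) {$T$};
\node[var] (x) at (0,0) {$x$};
\node[var] (y) at (4,0) {$y$};
\node[cl] (a) at (2,1) {$c_1$};
\node[cl] (b) at (2,0) {$c_2$};
\node[cl] (c) at (2,-1) {$c_3$};
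\draw (x) -- node[lab]{1} (a); \draw (y) -- node[lab]{2} (a);
\draw (x) -- node[lab]{3} (b); \draw (y) -- node[lab]{4} (b);
\draw (x) -- node[lab]{5} (c); \draw (y) -- node[lab]{6} (c);
\foreach \p/\q in {0.62/0.31,0.6/0,0.54/-0.27,3.38/0.31,3.4/0,3.46/-0.27}
  \fill (\p,\q) circle (1.6pt);
\end{tikzpicture}
\hspace{15mm}
\begin{tikzpicture}[baseline=-6mm,
  cl/.style={draw,fill=white,inner sep=2pt,font=\scriptsize}]
\draw[dotted,thick] (0,1.6)--(0,0)--(-1.5,-1) (0,0)--(1.5,-1);
\node[below] at (0,0) {$v$};
\node[cl] (a) at (-0.7,0.3) {$\ell\lor\ell'$};
\node[cl] (b) at (0.7,0.3) {$\ell\lor\ell''$};
\draw (0,1.6)--(a)--(-1.5,-1);
\draw (0,1.6)--(b)--(1.5,-1);
\fill (0,1.6) circle (1.6pt) node[above] {$\ell$};
\fill (-1.5,-1) circle (1.6pt) node[below] {$\ell'$};
\fill (1.5,-1) circle (1.6pt) node[below] {$\ell''$};
\end{tikzpicture}
\caption{Left: the contour of the tree $T$ crosses each edge once; here $X=\{x,y\}$. Right: an AND block drawn along the star of $v$.}
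\label{fig:curve}
\end{figure}

\subsection{From the Curve to Variable and Literal Cycles}

\begin{definition}[AND/OR Formula]
Let $H$ be as in Lemma~\ref{lem:curve}, with at least three edges and maximum degree at most three. Take a variable $z_e$ for each edge $e$. The end of $e$ in $X$ \emph{owns} the literal $z_e$, and the end in $Y$ owns $\neg z_e$. An \emph{AND/OR formula on $H$} is a conjunction of one block per vertex $v$. The block of $v$ is either the disjunction of the literals owned by $v$ (an \emph{OR block}), or $(\ell\lor\ell')\land(\ell\lor\ell'')$ for three distinct literals $\ell,\ell',\ell''$ owned by $v$ (an \emph{AND block}).
\end{definition}

The two blocks are the usual encodings of the nodes of constraint logic~\cite{cardinal}, whence their names.

\begin{proposition}
\label{prop:andor}
Every AND/OR formula on $H$ is linear, monotone planar and literal-planar. Given $H$ and the formula, the cycles and embeddings are computable in polynomial time.
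\end{proposition}

\begin{proof}
Each literal has one owner, so two clauses intersect only if they form an AND block. Hence the formula is linear. The blocks of $X$ are positive and those of $Y$ are negative.

Take the curve of Lemma~\ref{lem:curve} as the variable cycle, placing $z_e$ where it crosses $e$. The curve cuts $H$ into stars, one per vertex. We draw each block in a thin neighborhood of its star, on the same side of the curve. For an OR block, use the star itself, with the clause at its center. For an AND block, draw two paths from $\ell$, one on each side of its leg. At the center they part and follow the other two legs to $\ell'$ and $\ell''$. Put one clause on each path (Figure~\ref{fig:curve}, right). This drawing is planar, with the positive clauses inside the cycle and the negative ones outside.

For the literal cycle, subdivide each edge of $H$ once, and apply Lemma~\ref{lem:curve} with the midpoints as the inner class. The curve now crosses each edge $e$ of $H$ twice. Put $z_e$ and $\neg z_e$ at the two crossings, each on the side of its owner. The part of $e$ between them lies inside the curve and is the paired edge. What lies outside is again one star per vertex of $H$, along which we draw the blocks as before.
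\end{proof}

\section{NP-completeness of Linear Planar 3-SAT}
\label{sec:np}

The following statement contains Theorems~4.1, 4.6 and~4.8 of~\cite{dss}.

\begin{theorem}
\label{th:main}
Linear Planar 3-SAT, Monotone Linear Planar 3-SAT and Linear Literal-Planar 3-SAT are NP-complete, even if each variable occurs negatively in exactly one clause.
\end{theorem}

Membership in NP is clear. For hardness, we reduce from the problem of Theorem~\ref{th:lichtenstein}. Let $\phi$ be a 3-CNF formula with $\Gvar{\phi}$ planar.

\paragraph{Three occurrences per variable}
As long as possible, delete a clause that contains two opposite literals, or a literal whose negation occurs nowhere. Discard unused variables. If the result has an empty clause or fewer than three occurrences in all, solve it directly.

Next, let $x$ be a variable with $k\geq4$ occurrences. Replace them by fresh variables $x_1,\dots,x_k$, keeping their signs, in the cyclic order of the edges at $x$ in a planar drawing. Add the clauses $\neg x_i\lor x_{i+1}$, with indices modulo $k$. They force the copies to be equal, and they can be drawn on a small circle around the former vertex $x$.

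These steps preserve satisfiability and the planarity of $\Gvar{\phi}$. We may thus assume:
\begin{equation}
\label{eq:normal}
\text{each variable occurs two or three times, in distinct clauses, with both signs.}
\end{equation}

\paragraph{Construction of $\psi$}
The edges of $H=\Gvar{\phi}$ are the occurrences of literals in $\phi$. Two occurrences are \emph{opposite} if they have the same variable and different signs. For each occurrence $e$, take a variable $z_e$, and read $\neg z_e$ as ``$e$ is selected''. Define
\begin{equation}
\label{eq:psi}
\psi \;:=\; \bigwedge_{c\text{ clause of }\phi}\Bigl(\,\bigvee_{e\text{ in }c}\neg z_e\Bigr)
\;\land \bigwedge_{\{e,f\}\text{ opposite}}(z_e\lor z_f).
\end{equation}
Each variable of $\psi$ occurs negatively exactly once.

\begin{example}
Number the occurrences in $\phi=(x\lor y)\land(x\lor\neg y)\land(\neg x\lor y)$ from $1$ to $6$. Then
\begin{align*}
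\psi={}&(\neg z_1\lor\neg z_2)\land(\neg z_3\lor\neg z_4)\land(\neg z_5\lor\neg z_6)\\
&\land(z_5\lor z_1)\land(z_5\lor z_3)\land(z_4\lor z_2)\land(z_4\lor z_6).
\end{align*}
Figure~\ref{fig:curve} shows $H$ and the variable cycle $(z_1,z_3,z_5,z_6,z_4,z_2)$.
\end{example}

\begin{claim}
\label{cl:shape}
The formula $\psi$ is an AND/OR formula on $H$.
\end{claim}

\begin{proof}
Let $X$ be the set of variables of $\phi$, and $Y$ its set of clauses. Each clause of $\phi$ gives an OR block, and so does each variable with two occurrences. A variable with three occurrences has one, say $e$, opposite to the other two, $f$ and $g$. It gives the AND block $(z_e\lor z_f)\land(z_e\lor z_g)$.
\end{proof}

\begin{claim}
\label{cl:equisat}
The formulas $\phi$ and $\psi$ are equisatisfiable.
\end{claim}

\begin{proof}
\fbox{$\Rightarrow$} Given an assignment satisfying $\phi$, select the occurrences of true literals. Every clause contains one and no two are opposite, so $\psi$ holds.

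\fbox{$\Leftarrow$} Given an assignment satisfying $\psi$, no two selected occurrences are opposite, so some assignment makes all their literals true. Every clause of $\phi$ contains one of them.
\end{proof}

By Claim~\ref{cl:shape} and Proposition~\ref{prop:andor}, we obtain in polynomial time the cycles and embeddings that make $\psi$ an instance of each of the three problems. With Claim~\ref{cl:equisat}, this proves Theorem~\ref{th:main}.\qed

\section{Complexity of Linear Planar 3-SAT Reconfiguration}
\label{sec:reconf}

\subsection{Background on Reconfiguration Problems}

The \emph{reconfiguration} version of a satisfiability problem takes an instance and two satisfying assignments. It asks whether they are linked by a sequence of satisfying assignments, each differing from the previous one in one variable.

A \emph{constraint graph} is a planar cubic graph whose edges are \emph{heavy} (weight~2) or \emph{light} (weight~1). Each node is an OR node, with three heavy edges, or an AND node, with one heavy edge and two light ones. An orientation is \emph{legal} if each node has incoming weight at least~2. We write $s\rightsquigarrow t$ if $t$ is obtained from $s$ by reversing one edge at a time, through legal orientations.

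\begin{theorem}[Hearn and Demaine~\cite{hearn}]
\label{th:ncl}
Given a constraint graph and legal orientations $s$ and $t$, deciding whether $s\rightsquigarrow t$ is PSPACE-complete.
\end{theorem}

A \emph{partial orientation} may leave edges unoriented, and these count for neither end. Two partial orientations are \emph{compatible} if they orient no edge in opposite ways. The next lemma is a discrete form of Viglietta's observation that asynchrony does not change constraint logic~\cite{viglietta}.

\begin{lemma}
\label{lem:partial}
Let $s,t$ be legal orientations. If $s=p_0,\dots,p_m=t$ are legal partial orientations and consecutive ones are compatible, then $s\rightsquigarrow t$.
\end{lemma}

\begin{proof}
All completions of $p_i$ are legal, so any two of them are linked by reversing, one by one, the edges on which they differ. By compatibility, $p_i$ and $p_{i+1}$ have a common completion.
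\end{proof}

\subsection{PSPACE-completeness}

\begin{theorem}
\label{th:reconf}
The reconfiguration versions of the three problems of Theorem~\ref{th:main} are PSPACE-complete, even if each variable occurs negatively in exactly one clause.
\end{theorem}

\begin{proof}
The sequence can be guessed step by step, so the problems are in $\mathrm{NPSPACE}=\mathrm{PSPACE}$. For hardness, let $(G,s,t)$ be as in Theorem~\ref{th:ncl}. We use the formula of~\cite{abrahamsen}. For each edge $e$ and each end $v$ of $e$, a variable $z_{v,e}$ means that $e$ points to $v$. The clauses are:
\begin{itemize}
\item $\neg z_{u,e}\lor\neg z_{v,e}$ for each edge $e=uv$;
\item $z_{v,e}\lor z_{v,f}\lor z_{v,g}$ for each OR node $v$ with edges $e,f,g$;
\item $z_{v,e}\lor z_{v,f}$ and $z_{v,e}\lor z_{v,g}$ for each AND node $v$ with heavy edge $e$ and light edges $f,g$.
\end{itemize}
This is an AND/OR formula on the graph obtained by subdividing each edge of $G$ once, with the midpoints as $Y$. So Proposition~\ref{prop:andor} applies. The satisfying assignments are exactly the legal partial orientations. It remains to see that $s\rightsquigarrow t$ if and only if the assignments $s$ and $t$ are linked.

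\fbox{$\Rightarrow$} Reverse an edge $e$ in two flips, first making it unoriented. In between, each end of $e$ has the same incoming edges as in the legal orientation where $e$ points away from it.

\fbox{$\Leftarrow$} Satisfying assignments that differ in one variable are compatible, so Lemma~\ref{lem:partial} applies.
\end{proof}

\section{Application to Connected Multi-Agent Pathfinding in 2D}
\label{sec:cmapf}

\subsection{The 2D Setting}

As in~\cite{dss}, an environment is a finite subgraph of the grid $\mathbb Z^2$, not necessarily induced, with loops for waiting, together with a radius $\rho$. Agents occupy distinct cells. A placement of the agents is \emph{connected} if joining those at Manhattan distance at most $\rho$ gives a connected graph. In one step, all agents follow an edge or a loop, and no two exchange their cells. \emph{2D CMAPF} asks whether a given connected placement can reach another through connected placements. \emph{Bounded 2D CMAPF} also limits the number of steps by a bound given in unary.

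\begin{theorem}
\label{th:cmapf}
2D CMAPF is PSPACE-complete, even for radius~1. Bounded 2D CMAPF is NP-complete, even for radius~1 and bound~2.
\end{theorem}

Both results are from~\cite[Section~8]{dss}. For unlabeled agents in the full grid, hardness with bound~2 was shown earlier by Fekete et al.~\cite{fekete}. Membership follows by guessing the steps. For hardness, we use one construction twice, with $\rho=1$. It borrows from~\cite{dss} the two kinds of immobile agents, \emph{providers} and \emph{requesters}. Our switch and fork are variants of their connector and split gadgets, and our clock plays the role of their clause agent $c$.

\subsection{Construction of the Environment}

Let $k\in\{2,3\}$ and let $G$ be a planar graph of maximum degree at most four. Some vertices of degree three are marked as AND nodes, each with one heavy and two light edges. In polynomial time, one can draw $G$ in a grid of polynomial size, with lattice points as vertices and internally disjoint lattice paths as edges~\cite{tamassia}.

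We arrange that at each AND node the heavy edge leaves in the direction opposite to a light edge. Suppose instead that it leaves $(0,0)$ southwards and the light edges leave westwards and eastwards. After refining the grid by a factor of three, reroute the start of the eastern edge through $(0,1),(1,1),(1,0)$.

Now scale by ten. The drawing becomes a union of sides of $10\times10$ squares. Keep a rectangle of such squares that contains the drawing in its interior. A \emph{track} is a path of cells holding one mobile agent. Coordinates below are local, up to translation, rotation and reflection; see Figure~\ref{fig:gadgets}.
\begin{itemize}
\item \emph{Switches.} On each edge choose one side, from $(0,0)$ to $(10,0)$. The cells $(4,0),\dots,(k+3,0)$ form a track, with providers directly above and below it.
\item \emph{Forks.} Put each AND node at $(0,0)$, with its heavy edge going east and its light edges west and south. The cells $(0,0),\dots,(k-1,0)$ form a track, with providers directly above it and at $(1,2)$.
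\item \emph{Requesters.} Every other cell of the drawing holds a requester. A connected component of requesters is an \emph{island}.
\item \emph{Other providers.} Providers fill the \emph{core} $[2,8]^2$ of each square $[0,10]^2$. If the side between two squares is not in the drawing, three providers across its midpoint join their cores.
\end{itemize}
The environment consists of these cells, their loops and the edges of the tracks. In particular, agents cannot collide.

\begin{figure}[t]
\centering
\setlength{\arraycolsep}{3pt}
\begin{tabular}{c@{\qquad\qquad}c@{\qquad\qquad}c}
$\begin{array}{ccccc}
 &\prov&\prov&\prov& \\
\req&\circ&\circ&\circ&\req\\
 &\prov&\prov&\prov&
\end{array}$
&
$\begin{array}{ccccc}
 & &\prov&\prov&\prov\\
 &\prov&\prov&\prov& \\
\req&\circ&\circ&\circ&\req\\
 &\req& & &
\end{array}$
&
$\begin{array}{cccc}
 &\prov&\prov&\prov\\
 &\circ&\circ&\prov\\
\req&\req&\circ&\prov
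\end{array}$
\\[2mm]
switch ($k=3$) & fork ($k=3$) & clock
\end{tabular}
\caption{The gadgets, with providers $\prov$, requesters $\req$ and track cells $\circ$.}
\label{fig:gadgets}
\end{figure}

An edge \emph{points to} its end $v$ if its switch agent is at the end of the track on the side of $v$. A fork is \emph{in} if its agent is at $(0,0)$, and \emph{out} if it is at $(k-1,0)$.

\begin{claim}
\label{cl:connected}
A placement of the mobile agents on their tracks is connected if and only if
\begin{enumerate}
\item[(i)] each vertex other than an AND node has an edge pointing to it, and
\item[(ii)] at each AND node, the heavy edge points to it unless the fork is out, and both light edges point to it unless the fork is in.
\end{enumerate}
\end{claim}

\begin{proof}
Every provider is linked to a core. The cores in one face of the drawing are linked across undrawn sides. Wherever it stands, a switch agent links the faces on the two sides of its edge, and a fork agent is next to a provider. Since the dual of a plane graph is connected, the providers and mobile agents always form a connected set.

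No provider is next to a requester. So the placement is connected exactly when each island is next to a mobile agent. A vertex other than an AND node has one island, which ends at the switches of its edges. This gives (i). An AND node has three islands, each between the fork and a switch. The fork agent touches the island of the heavy edge exactly when it is out, and the other two exactly when it is in. This gives (ii).
\end{proof}

\subsection{NP-hardness of Bounded 2D CMAPF}

Let $\phi$ satisfy~\eqref{eq:normal}, with $\Gvar{\phi}$ planar. Let $G$ be $\Gvar{\phi}$ with a pendant edge added at each clause. The AND nodes are the variables with three occurrences, and the heavy edge is the occurrence opposite to the other two. Apply the construction with $k=2$, but put no switch on the pendant edges. Such an edge has the same face on both sides, so the providers remain linked, and it becomes part of the island of its clause.

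At the tip $(0,0)$ of each pendant edge, reached from the west, add a \emph{clock}. This is the track $(0,1),(1,1),(1,0)$, with providers at $(0,2),(1,2),(2,1),(2,0)$. Its agent is always next to a provider, and is next to the island of the clause except in the middle cell. It must go from one end of the track to the other. In both the initial and the target placement, each switch points to its variable and each fork is in. These two placements are connected.

In an execution of at most two steps, every clock is in its middle cell after the first step. Switches and forks can take any positions at that time and then return. So an execution exists if and only if some positions satisfy (i) and (ii). Call an occurrence selected if it points to its clause. The condition at a clause says that it has a selected occurrence. The condition at a variable can be met, by choosing the position of its fork if it has one, exactly when no two opposite occurrences are selected. These are the clauses of~\eqref{eq:psi}, and Claim~\ref{cl:equisat} completes the reduction.

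\subsection{PSPACE-hardness of 2D CMAPF}

Let $(G,s,t)$ be as in Theorem~\ref{th:ncl}, and apply the construction with $k=3$. For a legal orientation $c$, let $\hat c$ be the placement whose switches follow $c$, and in which a fork is in if the heavy edge points to its node, and out otherwise. It is connected by Claim~\ref{cl:connected}.

\begin{claim}
We have $s\rightsquigarrow t$ if and only if $\hat s$ can reach $\hat t$.
\end{claim}

\begin{proof}
\fbox{$\Rightarrow$} Let the legal orientations $c,c'$ differ only in $e=uv$, which points to $u$ in $c$. If $u$ is an AND node with heavy edge $e$, move its fork out. Then move the switch of $e$ across. Last, if $v$ is an AND node with heavy edge $e$, move its fork in. This leads from $\hat c$ to $\hat c'$. A fork moves only while all three edges point to its node, because $c$ and $c'$ are legal. While the switch moves, the conditions hold at $u$ as they do in $\hat c'$, and at $v$ as they do in $\hat c$, in both cases without $e$.

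\fbox{$\Leftarrow$} A fork is never both in and out. So, by Claim~\ref{cl:connected}, the switches of a connected placement define a legal partial orientation. A switch agent needs two steps to cross its track. Hence consecutive partial orientations are compatible, however many agents move at once, and Lemma~\ref{lem:partial} applies.
\end{proof}

Both reductions take polynomial time, which proves Theorem~\ref{th:cmapf}.\qed

\section{Perspectives}

Proposition~\ref{prop:andor} applies to any reduction that places AND and OR blocks on a planar bipartite graph of maximum degree three. Such a reduction gets linearity and both cycles without having to maintain them in its gadgets. We have not addressed the general cycle augmentation problem of~\cite{dss}, in which the vertices of the cycle are prescribed in an arbitrary planar graph. Also, formula~\eqref{eq:psi} does not preserve the number of solutions, so counting versions would need a further argument.

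\end{document}
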